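\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\mE{{\mathbb E}}
\def\mR{{\mathbb R}}
\def\mS{{\mathbb S}}
\def\mB{{\mathbb B}}
\def\cH{{\mathcal H}}
\def\cV{{\mathcal V}}
\def\cL{{\mathcal L}}
\def\cX{{\mathcal X}}
\def\He{{\rm He}}
\def\1{{\bf 1}}
\def\s{{\bf s}}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}
\title{Sum-of-squares lifting and the certifiable capacity\\ of the negative spherical perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The capacity of the \emph{spherical} perceptron with $m$ Gaussian patterns in $\mR^n$ was determined for thresholds $\kappa\geq0$ in \cite{Wendel,Cover,ST,StoGen}. For $\kappa<0$ convex duality fails. The upper bounds of \cite{StoGen,StoNeg} and the fully lifted values of \cite{StoFl} concern the distribution of the patterns, and give no proof that a particular instance is infeasible. We determine how many patterns are needed before the \emph{sum-of-squares} (SoS) hierarchy gives such a proof. Let $z_j$ be the largest zero of the $j$-th Hermite polynomial, so that $z_1=0$, $z_2=1$, $z_3=\sqrt3$. For $-z_{j+1}<\kappa<-z_j$ the answer is $m=n^{j+1/2+o(1)}$, although infeasibility sets in at $m=O(n)$. Above this scale a spectral certificate can be found in polynomial time. For $m\leq n^{j+1/2-\epsilon}$ there is no SoS certificate even of degree $n^{c\epsilon}$. The same holds for binary weights. The lower bound rests on a short argument for the positivity of pseudo-calibrated moment matrices, which uses orthogonal polynomials and decay of inverses in place of graph matrix expansions.

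\medskip\noindent{\bf Index Terms: Negative spherical perceptrons; Sum-of-squares lifting; Refutation thresholds}.
\end{abstract}

\section{Introduction}

Perceptrons are the elementary units of neural networks, and much of the mathematical theory of learning was first worked out for them. Given patterns $g_1,\dots,g_m\in\mR^n$ and a threshold $\kappa$, the \emph{spherical} perceptron looks for a unit vector $x$ with $g_i^Tx\geq\kappa$ for all $i$. Its \emph{capacity} $\alpha_c(\kappa)$ is the largest limiting ratio $m/n$ at which this is typically possible for Gaussian patterns.

Wendel and Cover \cite{Wendel,Cover} found $\alpha_c(0)=2$. Gardner \cite{Gardner} predicted the capacity for $\kappa>0$. Her formula was proved by Shcherbina and Tirozzi \cite{ST} and, through random duality theory (RDT), by Stojnic \cite{StoGen}. For $\kappa>0$ the problem is convex, so every infeasible instance also has a dual vector that proves it infeasible.

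\subsection{\emph{Negative} spherical perceptron (NSP) --- can lifting restore duality?}

For $\kappa<0$ Gardner's formula remains an upper bound \cite{StoGen}, and partial lifting lowers it \cite{StoNeg}. Our starting point is \cite{StoFl}, where fully lifted RDT gives a rapidly converging sequence of capacity values, ending for example with $\alpha_c(-1.5)\approx36.40$. The NSP is also a basic model of jamming \cite{FP}. Its free energy, and its jamming transition at $\kappa=-1$, are treated in the recent preprints \cite{OA1,OA2}. Algorithms that find solutions below the capacity are studied in \cite{ES,MZZ,HSS}.

As \cite{StoFl} stresses, the difficulty of the NSP comes from the loss of deterministic strong duality. Lifted RDT gets around this loss in a statistical sense. We ask whether lifting can repair it for the instance at hand. The standard hierarchy of lifted deterministic duals is the SoS hierarchy \cite{Lasserre,Parrilo}. We show that
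\begin{equation}\label{eq:stair}
\mbox{the number of patterns that SoS needs to prove infeasibility is }\ n^{j+1/2+o(1)}\quad\mbox{for }-z_{j+1}<\kappa<-z_j .
\end{equation}
At $\kappa=-1.5$ this is $n^{5/2}$, against the value $36.40\,n$ above. In particular, for no $\kappa<0$ and no constant ratio $m/n$ does SoS of degree $n^{c}$ prove a typical instance infeasible.

Several earlier results are close to (\ref{eq:stair}). For sparse random constraint satisfaction problems the SoS refutation threshold is governed by $t$-wise uniform distributions \cite{AOW,KMOW}, and (\ref{eq:stair}) is a dense, continuous counterpart. Hiding a direction behind a distribution that matches Gaussian moments, and building that distribution from Gauss--Hermite quadrature, are ideas of Diakonikolas, Kane and Stewart \cite{DKS}. Ghosh, Jeronimo, Jones, Potechin and Rajendran \cite{GJJPR} proved an SoS lower bound of degree $n^{\Omega(1)}$ for the equations $(g_i^Tx)^2=1$ with $m\leq n^{3/2-\epsilon}$. For the NSP this gives the exponent $3/2$ when $\kappa\leq-1$. Diakonikolas, Karmalkar, Pang and Potechin \cite{DKPP} reached $m\leq n^{k/2-\epsilon}$ for non-Gaussian component analysis with $k-1$ matched moments. Their bound has degree $(\log n)^{1/2-o(1)}$ and concerns constraints on the empirical moments of the projections. Theorem \ref{thm:lower} below has the exponent $k/2$, has polynomial degree, and enforces every individual constraint together with products of constraints.

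Like \cite{GJJPR,DKPP}, we use the \emph{pseudo-calibration} of \cite{BHKKMP}. The hard step in this method is to show that a large random moment matrix is positive semidefinite, which those papers do by a combinatorial factorization into graph matrices. We instead view the matrix as a multiplication operator on polynomials of the patterns. This operator has an exact triangular factorization, from which we deduce that its inverse decays exponentially in the Hermite degree. The moment matrix therefore has an approximate polynomial inverse. It stays nonsingular along a path that starts at the identity, and so it is positive definite. Obtaining decay of an inverse by exponential conjugation is the method of Combes and Thomas \cite{CT}. Orthogonal expansions under a planted distribution were used for low-degree estimation bounds in \cite{SW}.

\section{Connecting NSPs to certificates and moment problems}

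\subsection{NSP $\longleftrightarrow$ SoS certificates connection}

Let $G\in\mR^{m\times n}$ have iid standard normal entries $g_{ib}$ and rows $g_i$, and write $\xi_i=g_i^Tx$. Let $\cX$ be either the unit sphere $\mS^n\subset\mR^n$ or the cube $\mB^n=\{\pm n^{-1/2}\}^n$. For a real polynomial $\phi$, consider the feasibility problem
\begin{equation}\label{eq:rfp}
\mbox{find } x\in\cX\quad\mbox{subject to}\quad\phi(\xi_i)\geq0,\quad 1\leq i\leq m .
\end{equation}
The NSP is the case $\cX=\mS^n$, $\phi(t)=t-\kappa$, $\kappa<0$. For $A\subseteq[m]$ put $\phi_A=\prod_{i\in A}\phi(\xi_i)$. A \emph{certificate of degree $D$} is an identity
\begin{equation}\label{eq:cert}
-1=\sum_{|A|\leq D}\sigma_A(x)\,\phi_A\qquad\mbox{for all }x\in\cX,
\end{equation}
where each $\sigma_A$ is a sum of squares of polynomials in $x$ of degree at most $D$. The coefficients may depend on $G$ in any way. A certificate proves that (\ref{eq:rfp}) is infeasible, and every SoS refutation of total degree at most $D$ is of this form. A certificate on $\mS^n$ is also one on $\mB^n$. We therefore construct certificates on the sphere and exclude them on the cube.

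For $\phi(t)=t-\kappa$ with $\kappa>0$, degree one always suffices on the sphere. Infeasibility on the sphere implies infeasibility on the ball, and the minimax theorem gives $y\geq0$ with $\|G^Ty\|<\kappa\sum_iy_i$. The function $\|G^Ty\|-y^TGx$ is a sum of squares on the sphere, and adding $\sum_iy_i(\xi_i-\kappa)$ to it gives a negative constant.

\subsection{Certificates $\longleftrightarrow$ \emph{moment problems} connection}

Let $g$ be a standard normal variable and $\He_s$ the monic Hermite polynomials, so that $\mE\,\He_s(g)\He_{s'}(g)=s!\,\delta_{ss'}$. A probability measure with finite moments and infinite support has monic orthogonal polynomials satisfying
\begin{equation}\label{eq:rec}
tQ_s=Q_{s+1}+u_sQ_s+v_sQ_{s-1},\qquad Q_0=1,\quad Q_{-1}=0 .
\end{equation}
For the Gaussian, $u_s=0$ and $v_s=s$. We use two standard facts \cite{Chihara}. First, for any coefficients in (\ref{eq:rec}), the linear functional with $\ell(1)=1$ and $\ell(Q_s)=0$ for $s\geq1$ satisfies
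\begin{equation}\label{eq:favard}
\ell(Q_sQ_{s'})=v_1\cdots v_s\,\delta_{ss'} .
\end{equation}
Second, $\ell(t),\dots,\ell(t^r)$ are determined by the first $r$ terms of the list $u_0,v_1,u_1,v_2,\dots$, and they determine those terms when the $v_s$ are positive.

Call a measure \emph{tame} if $|u_s|$, $v_{s+1}$ and $1/v_{s+1}$ are at most $(s+2)^{C_0}$ for some $C_0$ and all $s\geq0$. Call a probability measure $\nu$ \emph{$(\phi,k)$-admissible} if its moments of order less than $k$ are Gaussian, $\phi\geq0$ on its support, and both $\nu$ and $\phi\nu/\int\phi\,d\nu$ are tame.

\begin{lemma}\label{lem:moment}
Let $\phi(t)=t-\kappa$.

\noindent(a) If $j\geq0$ and $\kappa>-z_{j+1}$, there is a polynomial $p$ of degree $j$ with $\mE\,\phi(g)p(g)^2<0$.

\noindent(b) If $j\geq1$ and $\kappa<-z_j$, there is a $(\phi,2j+1)$-admissible measure.
\end{lemma}
\begin{proof}
(a) Take $p=\He_{j+1}/(t+z_{j+1})$. Since $\mE\,\He_{j+1}(g)p(g)=0$, we have $\mE\,\phi p^2=-(\kappa+z_{j+1})\mE p^2<0$.

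(b) Take the $(j+1)\times(j+1)$ symmetric tridiagonal matrix with off-diagonal entries $\sqrt1,\dots,\sqrt j$ and diagonal $(0,\dots,0,\lambda)$. Its spectral measure at the first basis vector has Gaussian moments up to order $2j$. It has $j+1$ atoms, the zeros of $\He_{j+1}-\lambda\He_j$. As $\lambda\to\infty$, one atom tends to $+\infty$ and the others tend to the zeros of $\He_j$. So for large $\lambda$ all atoms lie in the interior of a compact interval $I\subset(\kappa,\infty)$.

Consider the convex cone of vectors $(\int_It^sw(t)\,dt)_{0\leq s\leq2j}$, where $w$ is bounded above and bounded away from zero. If it did not contain the Gaussian moment vector, separation would give a nonzero polynomial of degree at most $2j$ that is nonnegative on $I$ and has nonpositive Gaussian mean. This polynomial would have a double zero at each of the $j+1$ atoms, which is impossible. Hence some $\nu=w(t)\1_I(t)\,dt$ has the required moments.

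For this measure $u_s\in I$, and $v_1\cdots v_s$ is the minimum of $\int Q^2d\nu$ over monic $Q$ of degree $s$. By comparison with the Legendre polynomials, this minimum is within constant factors of $(|I|/4)^{2s}$. Thus $v_s$ is bounded above and below. The same argument applies to $\phi\nu$, since $\phi>0$ on $I$.
\end{proof}

\section{Negative spherical perceptrons through the prism of SoS lifting}

The two alternatives of Lemma \ref{lem:moment} lead to two general theorems, which are proved in Section \ref{sec:real}. All limits are taken as $n\to\infty$.

\begin{theorem}\label{thm:lower}
Let $k\geq2$ and suppose that a $(\phi,k)$-admissible measure $\nu$ exists. There is $c=c(\phi,k,\nu)>0$ with the following property. If $\epsilon\in(0,1/2]$ is fixed and $m\leq n^{k/2-\epsilon}$, then with probability $1-o(1)$ problem (\ref{eq:rfp}) has no certificate of degree $\lfloor n^{c\epsilon}\rfloor$ on $\mB^n$, and hence none on $\mS^n$.
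\end{theorem}

\begin{theorem}\label{thm:upper}
Let $k\geq2$ and suppose that a polynomial $p$ satisfies $\deg(\phi p^2)\leq k$ and $\mE\,\phi(g)p(g)^2<0$. If $m\geq n^{k/2}(\log n)^{k+2}$, then with probability $1-o(1)$ problem (\ref{eq:rfp}) has a certificate of degree $k$ on $\mS^n$. It is obtained by bounding the spectral norms of $O(k)$ explicit matrices of size $n^{O(k)}$.
\end{theorem}

For the NSP the two exponents agree, which gives the main result.

\begin{corollary}\label{cor:main}
Let $j\geq1$, $-z_{j+1}<\kappa<-z_j$, and $\cX\in\{\mS^n,\mB^n\}$. There is $c=c(\kappa)>0$ such that, with probability $1-o(1)$, the system $Gx\geq\kappa\1$, $x\in\cX$, has

\noindent(i) a certificate of degree $2j+1$, if $m\geq n^{j+1/2}(\log n)^{2j+3}$;

\noindent(ii) no certificate of degree $\lfloor n^{c\epsilon}\rfloor$, if $m\leq n^{j+1/2-\epsilon}$ with $\epsilon\in(0,1/2]$ fixed.
\end{corollary}
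\begin{proof}
Apply Lemma \ref{lem:moment} and Theorems \ref{thm:lower} and \ref{thm:upper} with $k=2j+1$.
\end{proof}

One can also fix the number of patterns and vary the threshold. Let $\kappa_D(G)$ be the infimum of those $\kappa$ for which a certificate of degree $D$ exists. This is the SoS upper bound on the optimal margin $\max_{x\in\cX}\min_i\xi_i$.

\begin{corollary}\label{cor:margin}
Let $m=\lfloor n^\rho\rfloor$ with $\rho>1$ and $j-\frac12<\rho<j+\frac12$. For every sequence $D$ with $2j\leq D\leq n^{o(1)}$, we have $\kappa_D(G)\to-z_j$ in probability.
\end{corollary}
\begin{proof}
A certificate for $\kappa$ gives one for every $\kappa'>\kappa$: write $\xi_i-\kappa=(\xi_i-\kappa')+(\kappa'-\kappa)$ and expand. For fixed $\kappa<-z_j$, Lemma \ref{lem:moment}(b) and Theorem \ref{thm:lower} exclude a certificate. For fixed $\kappa>-z_j$, Lemma \ref{lem:moment}(a) and Theorem \ref{thm:upper} with $k=\max(2,2j-1)$ provide one.
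\end{proof}

In this regime the optimal margin itself tends to $-\infty$, because the capacity is finite at every fixed $\kappa$ \cite{StoGen}.

\section{Technical realization}\label{sec:real}

\subsection{No certificates below $n^{k/2}$ --- proof of Theorem \ref{thm:lower}}

Rescale $\phi$ so that $\int\phi\,d\nu=1$, and set
\begin{equation}\label{eq:param}
\zeta=n^{\epsilon/(8k)},\qquad\omega=n^{1/4}/\zeta,\qquad D=\lfloor n^{c\epsilon}\rfloor,\qquad T=D^2 .
\end{equation}
The letter $C$ denotes constants that depend only on $\phi,k,\nu$ and may change from line to line. Only finitely many occur, and $c$ is chosen last so that $T^C\leq\zeta^{1/100}$ for all of them. We take $n$ large. Note that $\zeta\leq n^{1/32}$ and $n^D\leq e^T$, so factors $n^{CD}$ can be absorbed into $T^{CT}$.

Throughout, $x$ is uniform on $\mB^n$ and $\chi_S(x)=\prod_{b\in S}\sqrt n\,x_b$. For a scalar or matrix function of $G$, $\|\cdot\|_2$ is the root mean square of its Frobenius norm. By Gaussian hypercontractivity \cite{Janson}, scalar polynomials in $G$ satisfy
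\begin{equation}\label{eq:hyper}
\|ff'\|_2\leq3^{(\deg f+\deg f')/2}\,\|f\|_2\,\|f'\|_2 .
\end{equation}

\subsubsection{A path of planted models}

Fix $A\subseteq[m]$ with $|A|\leq D$. The \emph{target measure} of row $i$ is $\phi\nu$ if $i\in A$, and $\nu$ otherwise. Let $\bar u_s,\bar v_s$ be its recurrence coefficients. For complex $\tau$ with $|\tau|\leq2$, define $Q_s$ and the functional $\ell_i$ from (\ref{eq:rec}) with
\[
u_s=\tau\bar u_s,\qquad v_s=(1-\tau)s+\tau\bar v_s .
\]
The dependence on $i$, $A$ and $\tau$ is mostly suppressed. The functional $\ell_i$ is Gaussian expectation at $\tau=0$, and integration against the target at $\tau=1$. For $i\notin A$ the first $k-1$ recurrence coefficients are Gaussian for every $\tau$, so
\begin{equation}\label{eq:match}
\ell_i(\He_s)=0\qquad(0<s<k,\ i\notin A).
\end{equation}
Write $\He_s=\sum_{l=0}^s\gamma_{s,l}Q_{s-l}$. Then $\gamma_{s,0}=1$ and $\gamma_{s,s}=\ell_i(\He_s)$. With out-of-range terms read as zero, the two recurrences give
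\[
\gamma_{s+1,l}=\gamma_{s,l}+u_{s+1-l}\gamma_{s,l-1}+v_{s+2-l}\gamma_{s,l-2}-s\gamma_{s-1,l-2}.
\]
Summing over $s$ and inducting on $l$, we obtain
\begin{equation}\label{eq:gamma}
|\gamma_{s,l}|\leq T^{Cl}\qquad(s\leq2T).
\end{equation}

For fixed $x$ write $g_i=\xi_ix+g_i^\perp$. Let $\cL_x$ be the functional on polynomials in $G$ that applies $\ell_i$ in each variable $\xi_i$ and Gaussian expectation in each $g_i^\perp$. If $\deg f\leq2T$, then
\begin{equation}\label{eq:W}
\cL_x(f)=\mE_G[fW],\qquad W=\sum_{r=0}^{2T}W_r,\qquad W_r=\sum_{s_1+\dots+s_m=r}\ \prod_{i=1}^m\frac{\ell_i(\He_{s_i})}{s_i!}\He_{s_i}(\xi_i).
\end{equation}
Here $W_r$ has Hermite degree exactly $r$ in $G$. The pseudo-calibrated moment matrix is
\[
M^{A,\tau}(G)=\big(\mE_x[\chi_S\chi_{S'}W]\big)_{|S|,|S'|\leq D}.
\]
It is a polynomial in $\tau$, it is real symmetric for real $\tau$, and $M^{A,0}=I$.

\begin{lemma}\label{lem:decay}
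For all $S\subseteq[n]$, $r\leq2T$ and $|\tau|\leq2$, we have $\|\mE_x[\chi_SW_r]\|_2\leq\zeta^{-r}$.
\end{lemma}
\begin{proof}
We may assume $r\geq1$. Let $x'$ be an independent copy of $x$. Since $\mE_G\He_s(g_i^Tx)\He_{s'}(g_i^Tx')=s!\,(x^Tx')^s\delta_{ss'}$, the squared norm is at most
\[
\mE|x^Tx'|^r\sum_{s_1+\dots+s_m=r}\ \prod_i|\ell_i(\He_{s_i})|^2 .
\]
The first factor is at most $(r/n)^{r/2}$ by Khintchine's inequality. Each product is at most $T^{Cr}$ by (\ref{eq:gamma}). Put $y=1/(2Tm^{1/k})$. By (\ref{eq:match}), the number of nonzero products is at most $y^{-r}(1-y)^{-|A|}(1+2y^k)^m\leq e^2y^{-r}$. The total is at most $(T^Cm^{1/k}n^{-1/2})^r\leq(T^C\zeta^{-8})^r\leq\zeta^{-2r}$.
\end{proof}

\subsubsection{Exact factorization}

In this subsection and the next, $\tau\in[0,1]$, and all bounds are uniform in $A$ and $\tau$. We work with functions of $(x,G)$ and the inner product $\la F',F\ra=\mE_x\mE_G[F'F]$. An orthonormal basis is $\chi_Sh_\mu$, where $\mu=(\mu_{ib})$ and $h_\mu=\prod_{i,b}\He_{\mu_{ib}}(g_{ib})/\sqrt{\mu_{ib}!}$. Let $o(\mu)$ be the set of columns $b$ for which $\sum_i\mu_{ib}$ is odd. Define
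\[
\cV={\rm span}\{\chi_Sh_\mu:|\mu|\leq T,\ |S|\leq D\}\ \subseteq\ \cH={\rm span}\{\chi_Sh_\mu:|\mu|\leq T,\ |S\triangle o(\mu)|\leq2T\}.
\]
All operators below act on $\cH$. Let $J$ and $K$ multiply $\chi_Sh_\mu$ by $|S|$ and $|\mu|$, respectively. Then $0\leq J\leq3T$. Put $P_l=\1\{J=l\}$ and $P=\1\{J\leq D\}$, so that $P$ is the projection onto $\cV$.

Let $\partial_{ib}=\partial/\partial g_{ib}$, and set
\[
a_i=\sum_bx_b\partial_{ib}=\frac{\partial}{\partial\xi_i},\qquad N_i=(\xi_i-a_i)a_i=a_i^*a_i .
\]
These operators preserve $S\triangle o(\mu)$ and do not increase $|\mu|$, so they preserve $\cH$. The $N_i$ are commuting self-adjoint operators, and $N_i$ measures the Hermite degree in the variable $\xi_i$. They preserve the Hermite degree of every row, and $\sum_iN_i\leq T$.

Let $R_i$ act in the variable $\xi_i$ by $Q_s\mapsto\He_s$. Put
\[
R=\prod_iR_i,\qquad\Theta=\prod_i\theta_i(N_i),\qquad\theta_i(s)=\sqrt{v_1\cdots v_s/s!}\,.
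\]
By tameness, the ratios $\theta_i(s+1)/\theta_i(s)$ lie in $[T^{-C},T^C]$ for $s\leq T$. Hence $\|\Theta^{\pm1}\|\leq T^{CT}$. Since $a_i\He_s=s\He_{s-1}$,
\begin{equation}\label{eq:Ri}
R_i=1+\sum_{l=1}^Tf_{i,l}(N_i)a_i^l,\qquad f_{i,l}(s)=\gamma_{s+l,l}\frac{s!}{(s+l)!}.
\end{equation}
By (\ref{eq:gamma}), $|f_{i,l}|\leq T^{Cl}$ on $\{0,\dots,T\}$. By (\ref{eq:match}), $f_{i,l}(0)=0$ when $l<k$ and $i\notin A$.

Identify $F=\sum_Sf_S(G)\chi_S\in\cV$ with the vector polynomial $f=(f_S)$. Let $B:\cV\to\cV$ be multiplication by $M^{A,\tau}(G)$, followed by projection onto Hermite degrees at most $T$. By (\ref{eq:W}) and (\ref{eq:favard}),
\begin{equation}\label{eq:fact}
\la F',BF\ra=\mE_x\cL_x(F'F)=\la\Theta RF',\Theta RF\ra\qquad(F,F'\in\cV).
\end{equation}
Thus $B$ is positive definite. This is only an averaged statement. To pass to individual $G$ we show that $B^{-1}$ decays in the Hermite degree.

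\subsubsection{Decay of the inverse}

The operator $R$ is far from the identity in the usual norm, but its large parts lower $J$. We therefore use the Hilbert norm
\[
\|F\|_*=\|\Theta\,\omega^JF\|,
\]
and write $\|\cdot\|_*$ for its operator norm as well. We write $Y\approx Y'$ if $\|Y-Y'\|\leq T^C/\sqrt n$.

Let $Y$ be self-adjoint with integer spectrum. Then $\1\{Y=s\}$ is the contour integral of the resolvent over $|z-s|=1/2$. The resolvent identity gives, for any operator $E$ and any invertible $U$,
\begin{equation}\label{eq:riesz}
\|[E,\1\{Y=s\}]\|\leq2\|[E,Y]\|,\qquad\|U\1\{Y=s\}U^{-1}-\1\{Y=s\}\|\leq4\|UYU^{-1}-Y\|,
\end{equation}
where the second bound requires $\|UYU^{-1}-Y\|\leq1/4$.

Split $a_i=a_i^++a_i^-$ into the parts that change $J$ by $+1$ and $-1$. For $F=\sum_Sf_S\chi_S\in\cH$, Cauchy--Schwarz gives
\[
\|a_i^+F\|^2=\frac1n\sum_{|S|\leq3T}\Big\|\sum_{b\in S}\partial_{ib}f_{S\setminus b}\Big\|^2\leq\frac{3T}n\sum_{S,b}\|\partial_{ib}f_S\|^2\leq\frac{3T^2}n\|F\|^2 .
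\]
Also $\|a_i\|\leq\sqrt T$, $[J,a_i]=2a_i^+-a_i$, and $[J,N_i]=2a_i^*a_i^+-2(a_i^+)^*a_i$. With (\ref{eq:riesz}) we get
\begin{equation}\label{eq:comm}
[J,a_i]\approx-a_i,\qquad[J,f(N_i)]\approx0\quad\mbox{whenever }|f|\leq T^C\mbox{ on }\{0,\dots,T\}.
\end{equation}

\begin{lemma}\label{lem:J}
We have $\Theta J\Theta^{-1}\approx J$. Consequently $\Theta P_l\Theta^{-1}$, $\Theta P\Theta^{-1}$ and $\Theta(1-P)\Theta^{-1}$ have norm at most $2$.
\end{lemma}
\begin{proof}
For $\s=(s_1,\dots,s_m)$ let $\Pi_\s$ project onto $\{N_i=s_i\mbox{ for all }i\}$. Let $\s\neq\s'$ and $r=\|\s-\s'\|_1$. We claim that
\begin{equation}\label{eq:block}
\|\Pi_\s J\Pi_{\s'}\|\leq\min\big\{T^C/\sqrt n,\ \ n(\pi T/\sqrt n)^r\big\}.
\end{equation}
For the first bound, choose $i$ with $s_i\neq s_i'$. Then $(s_i'-s_i)\Pi_\s J\Pi_{\s'}=\Pi_\s[J,N_i]\Pi_{\s'}$, and (\ref{eq:comm}) applies.

For the second, let $x^b$ be $x$ with coordinate $b$ negated, so that $(JF)(x)=\frac12\sum_b(F(x)-F(x^b))$. For each fixed $x$, the operator $\Pi_\s$ acts as a projection $\Pi_\s(x)$ on polynomials in $G$ of degree at most $T$. Therefore
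\[
\|\Pi_\s J\Pi_{\s'}\|\leq\frac n2\max_{x,b}\|\Pi_\s(x)\Pi_{\s'}(x^b)\|.
\]
Write $x^b=x\cos\vartheta+w\sin\vartheta$, where $w\perp x$ is a unit vector and $0<\vartheta\leq\pi/\sqrt n$. Put $\eta_i=g_i^Tw$. Simultaneous rotation of all rows in the plane of $x$ and $w$ has the generator
\[
\Gamma=\sum_i(\eta_i\partial_{\xi_i}-\xi_i\partial_{\eta_i})=\sum_i(\partial_{\eta_i}^*\partial_{\xi_i}-\partial_{\xi_i}^*\partial_{\eta_i}),
\]
and $\Pi_{\s'}(x^b)=e^{\vartheta\Gamma}\Pi_{\s'}(x)e^{-\vartheta\Gamma}$. On polynomials of degree at most $T$, the operator $\Gamma$ is skew-adjoint with norm at most $T$. Each of its terms changes a single $s_i$ by one, so $\Pi_\s(x)\Gamma^l\Pi_{\s'}(x)=0$ for $l<r$. Thus $\|\Pi_\s(x)\Pi_{\s'}(x^b)\|\leq\sum_{l\geq r}(\vartheta T)^l/l!\leq2(\vartheta T)^r$, which proves (\ref{eq:block}).

Both $J$ and $\Theta$ preserve the Hermite degree of each row, so we may fix these degrees. At most $T$ coordinates of $\s$ can then be nonzero, and at most $(2T)^r$ indices $\s'$ are at distance $r$ from $\s$. The diagonal blocks of $\Theta J\Theta^{-1}-J$ vanish. Its $(\s,\s')$ block is $\Pi_\s J\Pi_{\s'}$ times a number of size at most $T^{Cr}$. Use the first bound of (\ref{eq:block}) for $r\leq2$ and the second for $r\geq3$. The Schur test gives
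\[
\|\Theta J\Theta^{-1}-J\|\leq\frac{T^C}{\sqrt n}+\sum_{r\geq3}n\Big(\frac{T^C}{\sqrt n}\Big)^r ,
\]
which is at most $T^C/\sqrt n$ after increasing $C$. The bounds on the projections follow from (\ref{eq:riesz}), summed over $l\leq D$ in the case of $P$.
\end{proof}

\begin{lemma}\label{lem:R}
Let $R_\pm=\zeta^{\pm K}R\,\zeta^{\mp K}$. Then $\|R_\pm-1\|_*=o(1)$.
\end{lemma}
\begin{proof}
Put $J'=\Theta J\Theta^{-1}$ and $a_i'=\Theta a_i\Theta^{-1}$. Then $a_i'=f(N_i)a_i$ with $f(s)=\theta_i(s)/\theta_i(s+1)$, so $\|a_i'\|\leq T^C$. By Lemma \ref{lem:J} and (\ref{eq:comm}),
\[
2\Theta a_i^+\Theta^{-1}=[J',a_i']+a_i'\approx[J,a_i']+a_i'\approx0 .
\]
Since $\omega^Ja_i\omega^{-J}=\omega a_i^++\omega^{-1}a_i^-$ and $\omega/\sqrt n\leq1/\omega$, it follows that
\begin{equation}\label{eq:astar}
\|a_i\|_*\leq T^C/\omega .
\end{equation}
The operator $N_i$ changes $J$ by $0$ or $\pm2$. Its parts of the latter kind are $N_i^\pm=\frac18[J,[J,N_i]]\pm\frac14[J,N_i]$. As $\Theta$ commutes with $N_i$ and $[J',N_i]\approx0$, we have $\Theta N_i^\pm\Theta^{-1}\approx0$. Hence
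\[
\|\Theta\omega^JN_i\omega^{-J}\Theta^{-1}-N_i\|\leq\omega^2T^C/\sqrt n=T^C/\zeta^2\leq1/4 .
\]
By (\ref{eq:riesz}), $\|\1\{N_i=s\}\|_*\leq2$, and so $\|f(N_i)\|_*\leq2(T+1)\max|f|$ for every $f$.

Fix a sign and let $E_i=\zeta^{\pm K}R_i\zeta^{\mp K}-1=\sum_{l\geq1}\zeta^{\mp l}f_{i,l}(N_i)a_i^l$. Put $\varrho=\zeta^2/\omega=\zeta^3n^{-1/4}$. By (\ref{eq:Ri}) and (\ref{eq:astar}), the $l$-th term has $*$-norm at most $(\varrho/2)^l$. Let $\Psi_i$ be expectation over the row $g_i$, and let $\bar\Psi_i=1-\Psi_i$. We have $E_i\Psi_i=0$ and $\Psi_if(N_i)=f(0)\Psi_i$. Therefore
\[
\|E_i\|_*\leq\varrho\quad\mbox{for all }i,\qquad\|\Psi_iE_i\|_*\leq\varrho^k\quad\mbox{for }i\notin A .
\]
The commuting operators $L_i=\log(1+E_i)$ satisfy the same bounds with an extra factor $2$. Moreover, $L_i=L_i\bar\Psi_i$ and $R_\pm=\exp(\sum_iL_i)$.

The projections $\bar\Psi_i$ commute with $\Theta$ and $J$, so they are orthogonal for $\|\cdot\|_*$. A basis vector of $\cH$ involves at most $T$ rows, so $\sum_i\|\bar\Psi_iF\|_*^2\leq T\|F\|_*^2$. Split $L_i=\bar\Psi_iL_i\bar\Psi_i+\Psi_iL_i\bar\Psi_i$. Cauchy--Schwarz gives
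\[
\Big\|\sum_i\bar\Psi_iL_i\bar\Psi_i\Big\|_*\leq2T\varrho,\qquad\Big\|\sum_i\Psi_iL_i\bar\Psi_i\Big\|_*\leq2|A|\varrho+2\sqrt{mT}\,\varrho^k .
\]
Finally, $T\varrho\leq n^{-1/8}$ and $\sqrt{mT}\,\varrho^k\leq\sqrt T\,\zeta^{3k}n^{-\epsilon/2}=\sqrt T\,n^{-\epsilon/8}=o(1)$.
\end{proof}

\begin{lemma}\label{lem:inv}
We have $\|\zeta^KB^{-1}\zeta^{-K}\|\leq T^{CT}$ on $\cV$.
\end{lemma}
\begin{proof}
Since $K$ commutes with $\Theta$, identity (\ref{eq:fact}) gives
\[
\la F',\zeta^KB\zeta^{-K}F\ra=\la\Theta R_-F',\Theta R_+F\ra\qquad(F,F'\in\cV).
\]
Let $U_\pm$ be the restriction of $PR_\pm$ to $\cV$. By Lemmas \ref{lem:J} and \ref{lem:R}, $\|U_\pm-1\|_*=o(1)$. Thus on $\cV$ we can write
\[
R_\pm=(1+Z_\pm)U_\pm,\qquad Z_\pm=(1-P)(R_\pm-1)U_\pm^{-1},\qquad\|Z_\pm\|_*\leq1 .
\]
Decomposing by the value of $J$ and using Lemma \ref{lem:J}, we find
\[
\|Y\|_*\leq4\omega^D\|\Theta Y\|\quad(Y\in\cV),\qquad\|\Theta Y\|\leq4\omega^{-D-1}\|Y\|_*\quad(Y\in\ker P).
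\]
As $Z_\pm$ maps $\cV$ into $\ker P$, this gives $\|\Theta Z_\pm Y\|\leq16\omega^{-1}\|\Theta Y\|$ for $Y\in\cV$.

Given $F\in\cV$, take $Y=U_+F$ and $F'=U_-^{-1}Y$. Then
\[
\la F',\zeta^KB\zeta^{-K}F\ra=\la\Theta(1+Z_-)Y,\Theta(1+Z_+)Y\ra\geq\tfrac12\|\Theta Y\|^2 .
\]
The $*$-norms of $F$, $Y$ and $F'$ agree within a factor $2$. On $\cV$ the norms $\|\cdot\|$, $\|\Theta\,\cdot\|$ and $\|\cdot\|_*$ agree within a factor $T^{CT}$. Hence $\|\zeta^KB\zeta^{-K}F\|\geq T^{-CT}\|F\|$.
\end{proof}

\subsubsection{Positivity for individual instances}

\begin{lemma}\label{lem:pos}
For each $A$ with $|A|\leq D$, we have $M^{A,1}(G)\succeq\frac14\zeta^{-T/2}I$ with probability at least $1-T^{CT}\zeta^{-T/8}$.
\end{lemma}
\begin{proof}
Fix $\tau\in[0,1]$ and write $M=M^{A,\tau}$. Let $X(G)$ be the square matrix whose columns are the vector polynomials $B^{-1}\chi_S$, $|S|\leq D$. Let $M_r$ and $X_r$ be the components of Hermite degree $r$. Since $K\chi_S=0$, Lemmas \ref{lem:decay} and \ref{lem:inv} give
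\[
\|M_r\|_2\leq T^{CT}\zeta^{-r},\qquad\|X_r\|_2\leq T^{CT}\zeta^{-r}.
\]
By the definition of $B$, the matrix $MX-I$ has no component of degree at most $T$. It is therefore the projection of $\sum_{r+r'>T}M_rX_{r'}$ onto degrees above $T$. By (\ref{eq:hyper}),
\[
\|MX-I\|_2\leq T^{CT}\zeta^{-T}.
\]
By Chebyshev's inequality, outside an event of probability $T^{CT}\zeta^{-T}$ we have $\|MX-I\|\leq1/2$ and $\|X\|\leq\zeta^{T/2}$. Every eigenvalue of $M$ then has modulus at least $\frac12\zeta^{-T/2}$.

Apply this on a grid in $[0,1]$ with mesh at most $\zeta^{-3T/4}$ and at most $2\zeta^{3T/4}$ points. Cauchy's formula on the circle $|\tau|=2$ and Lemma \ref{lem:decay} give $\mE\sup_{\tau\in[0,1]}\|\partial_\tau M^{A,\tau}\|\leq T^{CT}$. So this supremum is at most $\zeta^{T/8}$ outside an event of probability $T^{CT}\zeta^{-T/8}$. Outside all these events, for every $\tau\in[0,1]$, every eigenvalue of $M^{A,\tau}$ has modulus at least $\frac12\zeta^{-T/2}-\zeta^{-5T/8}\geq\frac14\zeta^{-T/2}$. The eigenvalues are real, continuous in $\tau$, and equal to $1$ at $\tau=0$. They are therefore positive at $\tau=1$.
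\end{proof}

It remains to tie the different sets $A$ to a single functional. Set $\tau=1$, and write $W^A$ and $\cL_x^A$ for the objects in (\ref{eq:W}). Define
\[
\widetilde\mE f=\mE_x[f(x)\,W^\emptyset(x,G)],\qquad\widetilde M^A=\big(\widetilde\mE[\phi_A\chi_S\chi_{S'}]\big)_{|S|,|S'|\leq D}.
\]
Put $d=D\deg\phi$, so that $2d\leq T$. For fixed $x$ and any polynomial $f$ in $G$ of degree at most $2T-d$,
\[
\mE_G[f\phi_AW^\emptyset]=\cL_x^\emptyset(f\phi_A)=\cL_x^A(f)=\mE_G[fW^A].
\]
Thus $\widetilde M^A-M^{A,1}$ has only components of Hermite degree above $2T-d$. Only the terms $W_r^A$ and $W_r^\emptyset$ with $r>2T-2d\geq T$ contribute to them. The expansion of $\phi_A$ in the functions $\chi_S$ has at most $(n+1)^d$ terms. Its coefficients are polynomials in $G$ of degree at most $d$ and norm at most $C^D$. Lemma \ref{lem:decay} and (\ref{eq:hyper}) now give
\[
\|\widetilde M^A-M^{A,1}\|_2\leq T^{CT}\zeta^{-T}.
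\]
Combine this with Chebyshev's inequality and Lemma \ref{lem:pos}, and take a union bound over the at most $(m+1)^D$ sets $A$. With probability at least $1-T^{CT}\zeta^{-T/8}=1-o(1)$, all the matrices $\widetilde M^A$ are positive definite.

On this event $\widetilde\mE1>0$, and $\widetilde\mE[\sigma_A\phi_A]\geq0$ for every term allowed in (\ref{eq:cert}). Applying $\widetilde\mE$ to (\ref{eq:cert}) would give a contradiction. This proves Theorem \ref{thm:lower}. \qed

\subsection{Certificates above $n^{k/2}$ --- proof of Theorem \ref{thm:upper}}

The tools in this part are standard. We use a form of the iterated noncommutative Khintchine inequality of \cite{HP}, and we treat odd orders by the Cauchy--Schwarz step used in \cite{AOW,HShS}. By discarding rows we may assume $m=\lceil n^{k/2}(\log n)^{k+2}\rceil$.

Write $:\!g_{e_1}\cdots g_{e_s}\!:$ for the Wick product of entries of $G$ \cite{Janson}. Consider $Y=\sum_{e_1,\dots,e_s}Y_{e_1\dots e_s}:\!g_{e_1}\cdots g_{e_s}\!:$, where the coefficients are deterministic matrices. For $I\subseteq[s]$, the \emph{flattening} $Y^{[I]}$ is the array of coefficients with the indices $(e_l)_{l\in I}$ appended to the row label and the others appended to the column label.

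\begin{lemma}\label{lem:nck}
If $s$ is fixed and $Y$ has size $n^{O(1)}$, then $\|Y\|=O\big((\log n)^{s/2}\max_I\|Y^{[I]}\|\big)$ with probability $1-o(1)$.
\end{lemma}
\begin{proof}
Put $\bar y=\max_I\|Y^{[I]}\|$. Multiplication by $:\!g_{e_1}\cdots g_{e_s}\!:$ equals $\sum_I\prod_{l\in I}\partial_{e_l}^*\prod_{l\notin I}\partial_{e_l}$. A polynomial $f$ of degree at most $h$ satisfies $\sum_{e_1,\dots,e_r}\|\partial_{e_1}\cdots\partial_{e_r}f\|_2^2\leq h^r\|f\|_2^2$. So vector polynomials of degree at most $h$ satisfy $|\mE f'^TYf|\leq2^sh^{s/2}\bar y\,\|f'\|_2\|f\|_2$. Take $q=\lceil\log n\rceil$ and $h=2qs$, and apply this bound $2q$ times, starting from each constant basis vector. We get $\mE\|Y\|^{4q}\leq\|(Y^TY)^q\|_2^2\leq n^{O(1)}(2^sh^{s/2}\bar y)^{4q}$. Markov's inequality finishes the proof.
\end{proof}

Each flattening below is a sum of matrix units over tuples of indices, and every index appears in the row label or the column label. Bounding row and column sums shows that \emph{its squared norm is at most the product of the ranges of the indices that do not appear in both labels}.

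Let $H_s(x)=\sum_i\He_s(\xi_i)$ and $\Lambda^2=mn^{k/2}(\log n)^{k+1}$, so that $\Lambda=o(m)$. We claim that, with probability $1-o(1)$,
\begin{equation}\label{eq:claim}
\Lambda\pm H_s\ \mbox{ is, on }\mS^n,\mbox{ a sum of squares of polynomials of degree at most }k\qquad(1\leq s\leq k).
\end{equation}
For $\beta\in[n]^u$ write $g_{i\beta}=\prod_lg_{i\beta_l}$ and $x_\beta=\prod_lx_{\beta_l}$.

\medskip\noindent\underline{\textbf{(i) $s=2u$:}} On the sphere, $H_s=(x^{\otimes u})^TYx^{\otimes u}$ with $Y_{\beta,\delta}=\sum_i:\!g_{i\beta}g_{i\delta}\!:$. If a flattening sends factors to both sides, then $i$ appears in both labels and the squared norm is at most $n^{2u}$. Otherwise $\beta$ or $\delta$ appears in both labels, and it is at most $mn^u$. Since $n^u\leq n^{k/2}\leq m$, Lemma \ref{lem:nck} gives $\|Y\|\leq\Lambda$. Thus $\Lambda\pm H_s$ agrees on the sphere with a nonnegative quadratic form in $x^{\otimes u}$.

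\medskip\noindent\underline{\textbf{(ii) $s=2u+1$:}} On the sphere, $H_s=\sum_bx_bV_b$ with $V_b=\sum_{i,\beta,\delta}:\!g_{ib}g_{i\beta}g_{i\delta}\!:x_\beta x_\delta$. Separating equal and distinct rows gives
\[
\sum_bV_b^2=\|Y'x^{\otimes2u}\|^2+(x^{\otimes2u})^TY''x^{\otimes2u},
\]
where
\[
Y'_{(i,b),(\beta,\delta)}=\ :\!g_{ib}g_{i\beta}g_{i\delta}\!:\,,\qquad Y''_{(\beta,\beta'),(\delta,\delta')}=\sum_{i\neq i'}\sum_b:\!g_{ib}g_{i\beta}g_{i\delta}\,g_{i'b}g_{i'\beta'}g_{i'\delta'}\!:\,.
\]
A flattening of $Y'$ has squared norm at most $n^s$ if some factor goes to the column side, and at most $mn$ otherwise. In a flattening of $Y''$, the indices $(i,\beta,\delta)$ contribute at most $mn^u$ to the squared norm, as in case (i). So do $(i',\beta',\delta')$, and $b$ contributes at most $n$. Its norm is therefore at most $mn^{s/2}$. By Lemma \ref{lem:nck}, $\|Y'\|^2+\|Y''\|\leq\Lambda^2$, so $\Lambda^2-\sum_bV_b^2$ is a sum of squares on the sphere. Now (\ref{eq:claim}) follows from the identity
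\[
2\Lambda(\Lambda\pm H_s)=\sum_b(\Lambda x_b\pm V_b)^2+\Big(\Lambda^2-\sum_bV_b^2\Big)\qquad(x\in\mS^n).
\]

Finally, expand $\phi p^2=\sum_{s=0}^kb_s\He_s$, where $b_0=\mE\,\phi(g)p(g)^2<0$. Then
\[
\sum_{i=1}^mp(\xi_i)^2\phi(\xi_i)+\sum_{s=1}^k|b_s|\big(\Lambda-{\rm sign}(b_s)H_s\big)=mb_0+\Lambda\sum_{s=1}^k|b_s|<0 .
\]
After rescaling, this is a certificate of degree $k$. This proves Theorem \ref{thm:upper}. \qed

\subsection{Concrete values}

The first jump points are $z_2=1$, $z_3\approx1.732$, $z_4\approx2.334$ and $z_5\approx2.857$. Table \ref{tab:val} compares Corollary \ref{cor:main} with the numerical capacity values reported in \cite{StoFl}. The first three of those values are from the third level of lifting, and the last is from the second.

\begin{table}[h]
\caption{NSP --- patterns needed for infeasibility and for an SoS proof of it}\label{tab:val}\vspace{.1in}
\centering\def\arraystretch{1.3}
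\begin{tabular}{||l||c|c|c|c||}\hline\hline
$\kappa$ & $-0.5$ & $-1.5$ & $-2.0$ & $-2.7$\\ \hline\hline
Statistical capacity, lifted RDT \cite{StoFl} & $4.698\,n$ & $36.40\,n$ & $124.8\,n$ & $942.9\,n$\\ \hline
Gaussian moments that can be matched on $[\kappa,\infty)$ & $2$ & $4$ & $6$ & $8$\\ \hline
Certifiable capacity, up to $n^{o(1)}$ & $n^{3/2}$ & $n^{5/2}$ & $n^{7/2}$ & $n^{9/2}$\\ \hline\hline
\end{tabular}
\end{table}

\subsection{Symmetric perceptrons}

Two-sided constraints $|\xi_i|\leq|\kappa|$ correspond to $\phi(t)=\kappa^2-t^2$. The jump points are the same, and the exponents become integers.

\begin{corollary}
Let $\phi(t)=\kappa^2-t^2$ with $z_j<|\kappa|<z_{j+1}$. Then Theorems \ref{thm:lower} and \ref{thm:upper} both apply with $k=2j$. The symmetric spherical and binary perceptrons therefore have SoS refutation threshold $n^{j+o(1)}$.
\end{corollary}
\begin{proof}
The polynomial $p=\He_{j+1}/(t^2-z_{j+1}^2)$ has degree $j-1$ and satisfies $\mE\,\phi p^2=(\kappa^2-z_{j+1}^2)\mE p^2<0$. The $j$-point Gauss--Hermite quadrature matches $2j-1$ Gaussian moments, and its atoms are interior to a compact interval $I\subset(-|\kappa|,|\kappa|)$. A nonzero polynomial of degree at most $2j-1$ cannot have $j$ double zeros. The proof of Lemma \ref{lem:moment}(b) therefore gives a $(\phi,2j)$-admissible measure.
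\end{proof}

\section{Conclusion}

We determined the number of patterns at which lifted deterministic duality, in the form of the SoS hierarchy, proves the negative spherical perceptron infeasible. For $\kappa>0$ this number coincides with the statistical capacity. Once $\kappa<0$ it jumps to $n^{3/2}$, and it gains a further factor $n$ each time $\kappa$ passes the smallest zero of a Hermite polynomial. Raising the degree from a constant to $n^{o(1)}$ does not change the exponent.

The lower bound is unconditional for SoS, but it is not a statement about all algorithms. Two finer questions remain open. At the isolated thresholds $\kappa=-z_j$, $j\geq2$, our results only place the exponent in $[j-\frac12,j+\frac12]$. We have also not optimized the constant $c$, so the exact trade-off between the degree and the number of patterns is not determined.

\begin{thebibliography}{99}\small
\bibitem{AOW} S. R. Allen, R. O'Donnell, and D. Witmer. How to refute a random CSP. \emph{FOCS}, 2015.
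\bibitem{BHKKMP} B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra, and A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. \emph{SIAM J. Comput.}, 48, 2019.
\bibitem{Chihara} T. S. Chihara. \emph{An Introduction to Orthogonal Polynomials}. Gordon and Breach, 1978.
\bibitem{CT} J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.}, 34, 1973.
\bibitem{Cover} T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Trans. Electronic Computers}, EC-14, 1965.
\bibitem{DKS} I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.
\bibitem{DKPP} I. Diakonikolas, S. Karmalkar, S. Pang, and A. Potechin. Sum-of-squares lower bounds for non-Gaussian component analysis. \emph{FOCS}, 2024.
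\bibitem{ES} A. El Alaoui and M. Sellke. Algorithmic pure states for the negative spherical perceptron. arXiv:2010.15811.
\bibitem{FP} S. Franz and G. Parisi. The simplest model of jamming. \emph{J. Phys. A}, 49, 2016.
\bibitem{Gardner} E. Gardner. The space of interactions in neural network models. \emph{J. Phys. A}, 21, 1988.
\bibitem{GJJPR} M. Ghosh, F. G. Jeronimo, C. Jones, A. Potechin, and G. Rajendran. Sum-of-squares lower bounds for Sherrington--Kirkpatrick via planted affine planes. \emph{FOCS}, 2020.
\bibitem{HP} U. Haagerup and G. Pisier. Bounded linear operators between $C^*$-algebras. \emph{Duke Math. J.}, 71, 1993.
\bibitem{HShS} S. Hopkins, J. Shi, and D. Steurer. Tensor principal component analysis via sum-of-squares proofs. \emph{COLT}, 2015.
\bibitem{HSS} B. Huang, M. Sellke, and N. Sun. Algorithmic threshold for high-dimensional projection pursuit I: general theory. arXiv:2608.29416.
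\bibitem{Janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{KMOW} P. Kothari, R. Mori, R. O'Donnell, and D. Witmer. Sum of squares lower bounds for refuting any CSP. \emph{STOC}, 2017.
\bibitem{Lasserre} J. B. Lasserre. Global optimization with polynomials and the problem of moments. \emph{SIAM J. Optim.}, 11, 2001.
\bibitem{MZZ} A. Montanari, Y. Zhong, and K. Zhou. Tractability from overparametrization: the example of the negative perceptron. arXiv:2110.15824.
\bibitem{OA1} OpenAI. The free energy of the spherical random perceptron. Preprint, github.com/openai/math, 2026.
\bibitem{OA2} OpenAI. Microscopic jamming in the negative spherical perceptron. Preprint, github.com/openai/math, 2026.
\bibitem{Parrilo} P. Parrilo. Semidefinite programming relaxations for semialgebraic problems. \emph{Math. Program.}, 96, 2003.
\bibitem{ST} M. Shcherbina and B. Tirozzi. Rigorous solution of the Gardner problem. \emph{Comm. Math. Phys.}, 234, 2003.
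\bibitem{SW} Y. Sohn and A. S. Wein. Sharp phase transitions in estimation with low-degree polynomials. \emph{STOC}, 2025.
\bibitem{StoGen} M. Stojnic. Another look at the Gardner problem. arXiv:1306.3979.
\bibitem{StoNeg} M. Stojnic. Negative spherical perceptron. arXiv:1306.3980.
\bibitem{StoFl} M. Stojnic. Fl RDT based ultimate lowering of the negative spherical perceptron capacity. arXiv:2312.16531.
\bibitem{Wendel} J. G. Wendel. A problem in geometric probability. \emph{Math. Scand.}, 11, 1962.
\end{thebibliography}
\end{document}
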